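# On the Smallest Shannon Covers of Constrained Systems with Few Forbidden Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** An irreducible constrained system with one forbidden word of length $n$ has a Shannon cover with $n$ states. We ask how many states are needed for a non-redundant list of $k$ forbidden words, the longest of length $n$. We show that state merging in the Crochemore-Mignosi-Restivo (CMR) presentation always leaves $\Omega(n/k^{1/4})$ states. This bounds the Shannon cover whenever the CMR presentation is irreducible. For all $k\le n$ and every alphabet with at least two symbols, we construct a list of at most $k$ words, with irreducible CMR presentation, that meets the bound up to an absolute constant. If only the system is assumed irreducible, we prove the weaker bound $\Omega(n/\sqrt k)$ for its Shannon cover, and show by example that the exponent of $k$ cannot then be less than $1/3$.

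## I. Introduction

A constraint on sequences is usually specified by a list of forbidden words, while an encoder for it is built from a labeled graph. This paper is about how small the graph can be when the list is short.

We first fix terminology. Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty word. Let $\mathcal F$ be a finite non-empty set of non-empty words. We always assume that $\mathcal F$ is *non-redundant*: no member is a (contiguous) subword of another. We write $k=|\mathcal F|$, and $n$ for the greatest length of a member. The finite-type constrained system $\mathcal S=\mathcal S_{\mathcal F}$ consists of the words with no subword in $\mathcal F$. It is *irreducible* if for all $u,w\in\mathcal S$ some $uvw$ lies in $\mathcal S$. Such a system has a unique smallest deterministic presentation, its *Shannon cover*, whose number of states we denote by $\nu_{\mathcal F}$. A deterministic presentation is the Shannon cover exactly when it is irreducible (strongly connected) and its states have distinct follower sets [3, Section 3.3].

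The *CMR presentation* $\mathcal G_{\mathcal F}$ of Crochemore, Mignosi and Restivo [2] has the proper prefixes of forbidden words as its states. For a state $x$ and a symbol $c$ with $xc\in\mathcal S$, an edge labeled $c$ leads from $x$ to the longest suffix of $xc$ that is a state. The *follower set* of a word $x$ is $F(x)=\{y:xy\in\mathcal S\}$. Let $\mu_{\mathcal F}$ be the number of distinct non-empty follower sets. This is the number of states left after state merging in $\mathcal G_{\mathcal F}$, that is, the size of the minimal automaton of $\mathcal S$ without its sink.

If $\mathcal G_{\mathcal F}$ is irreducible, then $\nu_{\mathcal F}=\mu_{\mathcal F}$. The graph is irreducible whenever some symbol $c$ neither begins nor ends a forbidden word, since $c^n$ then leads from every state to $\epsilon$. In particular, it is irreducible whenever $|\Sigma|>2k$.

Manada and Kashyap [1] showed that an irreducible system with one forbidden word has $\nu_{\mathcal F}=n$; see also [4] for this case. Their bounds for two words of equal length give $\nu_{\mathcal F}\ge n$ as well. Behind these results is their lemma that states of different lengths never merge if all forbidden words have the same length.

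For arbitrary lists, the classical argument on pairs of states gives only $n-1\le\binom{\nu_{\mathcal F}}2$. This is the quadratic bound on the synchronization delay of a local automaton. Béal and Senellart [5] showed that quadratic delay occurs (see also [6, Remark 5.5]), while the delay is linear for complete automata [7]. We know of no published result describing the passage from $n$ states to about $\sqrt n$ states as $k$ grows.

We determine this passage for $k\le n$: the least value of $\mu_{\mathcal F}$ over lists of at most $k$ words with greatest length $n$ has order $n/k^{1/4}$. The same holds for $\nu_{\mathcal F}$ among lists with $\mathcal G_{\mathcal F}$ irreducible. We have not tried to optimize constants.

Section II gives the construction, and Section III collects the tools for the lower bounds. Section IV proves the matching lower bound. Section V treats irreducible systems whose CMR presentation may be reducible, for which our bounds do not match.

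## II. A Construction with Few States

Our forbidden words are long sequences of runs, each run determining the next, with one error at each end. The automaton checks half of the links between runs until it finds an error, and the other half afterwards. It can therefore reuse the same two counters throughout. Dividing a chain of checks between two machines is a familiar device from the encoding of computations [11].

**Theorem 2.1.** *Let $|\Sigma|\ge2$ and $1\le k\le n$. There is a non-redundant set $\mathcal F$ of at most $k$ words, the longest of length exactly $n$, such that $\mathcal G_{\mathcal F}$ is irreducible and $\nu_{\mathcal F}=\mu_{\mathcal F}\le4n/k^{1/4}$.*

*Proof:* Fix distinct $a,b\in\Sigma$. If $k<48$, take $\mathcal F=\{b^n\}$. Otherwise let $r=\lfloor(k/3)^{1/4}\rfloor\ge2$. Since $n\ge3r^4\ge2(r+1)^2$, we can write
$$n=(r+1)(m+r+2)+e,\qquad m\ge r,\quad 0\le e\le r.$$
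Put $E=\{-r,\ldots,r+e\}\setminus\{0\}$, and let $\mathcal F$ consist of the words
$$b\,a^{m+g}\,\big(b^ia^{m+i}\big)\big(b^{i+1}a^{m+i+1}\big)\cdots\big(b^{j-1}a^{m+j-1}\big)\,b^j\,a^{m+j+h}\,b \tag{1}$$
with $1\le i\le j\le r$, $0\le g\le r$, $g\ne i-1$ and $h\in E$. The bracketed factors are absent when $i=j$. There are at most $3r^4\le k$ such words. The longest has $i=1$, $j=g=r$ and $h=r+e$, and its length is $n$.

Consider the interior runs of a word (1). Only at the beginning is a run $a^{m+t}$ followed by a $b$-run of length other than $t+1$. Only at the end is a run $b^t$ followed by an $a$-run of length other than $m+t$. Hence $\mathcal F$ is non-redundant. No forbidden word begins or ends with $a$, so $\mathcal G_{\mathcal F}$ is irreducible.

Call a maximal run $b^j$ in an arbitrary word *armed* if

- $j\le r$, and the run is immediately preceded by $ba^{m+g}$ with $0\le g\le r$; and
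- either $g\ne j-1$, or the previous $b$-run is armed and has length $g$.

Unwinding this recursion shows that a word contains a member of $\mathcal F$ iff some armed run $b^j$ is followed by $a^{m+j+h}b$ with $h\in E$. The following automaton, started at $O$, tests this condition.

| State | On $a$ | On $b$ |
|---|---|---|
| $O$ | $O$ | $R$ |
| $R$ | $A_1$ | $R$ |
| $A_t$, $1\le t\le m+r$ | $A_{t+1}$ | $R_{t-m,1}$ if $t\ge m$; otherwise $R$ |
| $R_{g,j}$, $0\le g\le r$, $1\le j\le r$ | $A_1$ if $g=j-1$; otherwise $D_{1-j}$ | $R_{g,j+1}$ |
| $D_t$, $1-r\le t\le m+r+e$ | $D_{t+1}$ | $R_{r,1}$ if $t=m$; no edge if $t-m\in E$; $R$ if $t<m-r$ |

Here $A_{m+r+1}=D_{m+r+e+1}=O$ and $R_{g,r+1}=R$. All other symbols lead to $O$.

By induction on the input, the states have the following meanings.

- In $A_t$, the input ends with an unarmed $b$-run followed by $a^t$.
- In $D_t$, it ends with an armed run $b^j$ followed by $a^{j+t}$.
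- In $R_{g,j}$, it ends with a run $b^j$, which will be armed iff its final length is at most $r$ and differs from $g+1$.
- In $R$, it ends with a $b$-run that will not be armed.
- In $O$, the next $b$ neither completes a forbidden word nor starts an armed run.

The induction uses the fact that an $a$-run of length $j+t$, with $t<m-r$ or $t>m+r+e$, has length outside $[m,m+r]$.

Thus the words readable from $O$ are exactly those of $\mathcal S$, and
$$\mu_{\mathcal F}\le2m+r^2+4r+2+e\le\frac{2n}{r+1}+2r^2\le\frac{2\cdot3^{1/4}\,n}{k^{1/4}}+2\sqrt{k/3}\le\frac{4n}{k^{1/4}}.\qquad\blacksquare$$

## III. Some Properties of Follower Sets

The words (1) have about $r^2$ possible beginnings and about $r^2$ possible endings. Our lower bounds likewise count beginnings and endings separately. This section leads up to Proposition 3.5, which counts beginnings and shows that the two counts multiply.

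For a set of words $P$, let $P\cdot v=\{y:vy\in P\}$, so that $F(x)\cdot v=F(xv)$. If $z$ is a suffix of $x$, then $F(x)\subseteq F(z)$, with equality when $x\in\mathcal S$ and $|z|\ge n$. An *exit* of a non-empty follower set $P$ is a word outside $P$ whose proper prefixes all lie in $P$.

For $x\ne\epsilon$, let $x'$ be $x$ without its first symbol. Comparing $F(x)$ with $F(x')$ is standard. It underlies the failure function of [2], and is used for ideal languages in [8].

**Lemma 3.1.**

*(a) A non-empty word $x\in\mathcal S$ is a state of $\mathcal G_{\mathcal F}$ iff $F(x)\ne F(x')$. If moreover $F(xc)\ne F(x'c)$ for a symbol $c$, then $xc$ is a prefix of a forbidden word.*

*(b) If $d$ is an exit of $F(\eta z)$ and $zd\in\mathcal S$, then $ezd\in\mathcal F$ for some non-empty suffix $e$ of $\eta$.*

*Proof:* (a) If $xy\in\mathcal F$, then $y\in F(x')\setminus F(x)$. Conversely, if $y\in F(x')\setminus F(x)$, then some prefix of $xy$ longer than $x$ is forbidden. The second assertion is the case in which $y$ begins with $c$.

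(b) Some suffix of $\eta zd$ is forbidden, and it must be longer than $zd$. $\blacksquare$

We write $u=u_0u_1\cdots$ and $u_{[s,t)}=u_s\cdots u_{t-1}$. The next lemma rests on the easy form of the periodicity argument of Fine and Wilf [10].

**Lemma 3.2.** *Let $C$ be a non-empty set of positions of a word $u$, contained in $T$ consecutive integers, and let $K\ge1$ be an integer. Let $\lambda(s,t)$ be the length of the longest common prefix of the suffixes of $u$ starting at $s$ and $t$. Then there are $s\in C$ and an integer $h$ such that fewer than $8K$ elements $t\in C\setminus\{s\}$ satisfy both $\lambda(s,t)\ge\lfloor T/(4K)\rfloor$ and $\lambda(s,t)\ne h$.*

*Proof:* Append a new symbol to $u$. Let $C'$ be a class of the equivalence relation on $C$ given by "$s=t$ or $\lambda(s,t)\ge\lfloor T/(4K)\rfloor$". If $C'=\{s\}$, we are done.

Otherwise let $z$ be the longest common prefix of the suffixes starting in $C'$, and let $h=|z|$. Among these suffixes, $z$ is followed by two different symbols $c$ and $\tilde c$. If $zc$ and $z\tilde c$ had periods $f,g\le h/2$ respectively, then
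$$c=z_{h-f}=z_{h-f-g}=z_{h-g}=\tilde c.$$
So we may assume that $zc$ has no period at most $h/2$. Choose $s\in C'$ at which $zc$ occurs. It also occurs at every $t\in C'$ with $\lambda(s,t)\ne h$. Its occurrences are at least $(h+1)/2>T/(8K)$ apart, so at most $8K$ of them start in $C$, including the one at $s$. $\blacksquare$

For the rest of this section, assume $n\ge10^5$ and put $\ell=\lceil n/4900\rceil$. Then $4100\ell\le n-2$.

A *walk* is a pair of words $(x,u)$ with $xu\in\mathcal S$. Its *label* is $u$, its length is $m=|u|$, and it passes through the sets
$$p_t=F(xu_{[0,t)}),\qquad0\le t\le m.$$
Its *subwalks* are the walks $(xu_{[0,s)},u_{[s,t)})$. A walk is *forward* if $x\ne\epsilon$ and $xu$ is a state of $\mathcal G_{\mathcal F}$.

Long periodic stretches in forbidden words need separate care. We define parameters $\pi$ and $L$, and the notion of a *regular* walk, according to two cases.

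*Periodic case: some forward walk of length $102\ell$ has a label with a period at most $\ell$.* Fix such a label. Let $\pi$ be its least period and $y$ its prefix of length $\pi$, so that the $\pi$ cyclic shifts of $y$ are distinct. Put $L=2\ell$. A walk of length $m\ge\pi$ is regular if its label is a subword of $yyy\cdots$ and
$$p_m\cdot z^j\ne p_m\quad\text{for all }j\ge1,\qquad\text{where }z=u_{[m-\pi,m)}. \tag{2}$$

*Aperiodic case: there is no such forward walk.* Put $\pi=\ell$ and $L=102\ell$. A walk is regular if no subword of its label of length $L$ has a period at most $\ell$. All forward walks are then regular.

In both cases put $N=2L+\ell$. Regularity depends only on $u$ and $p_m$. It passes to subwalks of length at least $\pi$. Indeed, in the periodic case, if $p_t$ is fixed by $(u_{[t-\pi,t)})^j$, then applying $u_{[t,m)}$ shows that $p_m$ is fixed by $z^j$.

In the periodic case, let $Y=F(y^n)$. If a non-empty set $P=F(\xi)$ is fixed by $y^j$ with $j\ge1$, then $P=F(\xi y^{jn})=Y$. Hence, for $h\ge1$,
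$$\text{a walk }(x,y^h)\text{ with }F(xy^h)\ne Y\text{ is regular.} \tag{3}$$

**Lemma 3.3.** *There is a regular forward walk of length $20N$.*

*Proof:* In the aperiodic case $20N=4100\ell\le n-2$, so a longest forbidden word supplies the walk.

In the periodic case $20N=100\ell$, and there is a forward walk $(x,y^h)$ with $h\pi>101\ell$. If it is regular, we truncate it. Otherwise (3) and Lemma 3.1(a) give
$$F(y^h)\supseteq F(x'y^h)\supsetneq F(xy^h)=Y.$$
Then $F(y^{h-1})\ne F(y^h)$, since this set would otherwise be fixed by $y$. So some non-empty suffix $v$ of $y$ has $F(vy^{h-1})\ne F(v'y^{h-1})$. The walk $(v,y^{h-1})$ is forward and longer than $100\ell$. It is regular by (3), because $F(vy^{h-1})\supseteq F(y^h)\supsetneq Y$. $\blacksquare$

Let $\Omega=\{L,\ldots,L+\ell-1\}$. For a regular walk $(x,u)$ of length $m\ge N$ and for $s\in\Omega$, let $B_s$ be the family of follower sets $P$ with
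$$P\cdot u_{[s,m)}=p_m.$$
In particular $p_s\in B_s$. All congruences below are modulo $\pi$. In the aperiodic case, congruent elements of $\Omega$ are equal.

**Lemma 3.4.** *Let $(x,u)$ be a regular walk of length $m\ge N$, and let $s,t,t_1,t_2\in\Omega$.*

*(a) If $s\not\equiv t$, then $u_{[s,s+L)}\ne u_{[t,t+L)}$ and $u_{[s-L,s)}\ne u_{[t-L,t)}$.*

*(b) If $s\equiv t$ and $s<t$, then $B_s\cap B_t=\emptyset$.*

*(c) If $t_1\equiv t_2\equiv s$ and $t_1<t_2$, then $P$ and $P\cdot u_{[t_1,t_2)}$ cannot both lie in $B_s$.*

*Proof:* (a) In the aperiodic case, equality would give a subword of length $L$ with period $|s-t|$. In the periodic case, the two words begin with different cyclic shifts of $y$.

Parts (b) and (c) concern only the periodic case. In (b) we have $u_{[s,m)}=u_{[t,m)}z^j$, and in (c) we have $u_{[t_1,t_2)}u_{[s,m)}=u_{[s,m)}z^j$, each for some $j\ge1$. A failure of either statement would therefore contradict (2). $\blacksquare$

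**Proposition 3.5.** *Let $(x,u)$ be a regular walk of length $m\ge N$, and let $K\ge1$ be an integer. Suppose that every subset of $\Omega$ of size at least $\ell/2$ contains a non-empty set $C$ with the following property: for each $\theta\in C$ there is a word $\xi$ such that $F(\xi u_{[0,\theta)})\in B_s$ for more than $9K$ elements $s\in C$. Then $p_m$ has at most $4900k/K$ exits $d$ with $ud\in\mathcal S$.*

*Proof:* Let $I$ be the set of $i$, $1\le i<L+\ell$, such that $F(\eta u_{[i,m)})=p_m$ for some word $\eta$ ending in a symbol other than $u_{i-1}$.

*Step 1: $I$ meets at least $K$ residue classes.* Suppose not, and put $\Lambda=\lfloor\pi/(4K)\rfloor$. Delete from $\Omega$ every element congruent to some $i+j$ with $i\in I$ and $0\le j<\Lambda$. This deletes at most $K\Lambda\lceil\ell/\pi\rceil\le\ell/2$ elements. Among those that remain, choose $C$ as in the hypothesis.

For incongruent $s,t\in\Omega$, let $\lambda(s,t)$ now be the length of the longest common *suffix* of $u_{[0,s)}$ and $u_{[0,t)}$. By Lemma 3.4(a) it is less than $L$, and so it depends only on the residues of $s$ and $t$. Represent the residues of $C$ in $\{L,\ldots,L+\pi-1\}$, and apply the mirror image of Lemma 3.2 with $T=\pi$. We obtain $\theta\in C$ and $h$ such that the elements $s\in C$ with $s\not\equiv\theta$, $\lambda(\theta,s)\ge\Lambda$ and $\lambda(\theta,s)\ne h$ occupy fewer than $8K$ residue classes.

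Take $\xi$ for this $\theta$, and let $C^*=\{s\in C:F(\xi u_{[0,\theta)})\in B_s\}$. By Lemma 3.4(b), the elements of $C^*$ are pairwise incongruent. Let $s\in C^*$ with $s\not\equiv\theta$, and put $\lambda=\lambda(\theta,s)$. The word $\eta=\xi u_{[0,\theta-\lambda)}$ shows that $s-\lambda\in I$. Since $s$ was not deleted, $\lambda\ge\Lambda$. Fewer than $K$ such $s$ have $\lambda=h$, because the numbers $s-h$ are incongruent elements of $I$. Thus $|C^*|\le1+(K-1)+(8K-1)$, a contradiction.

*Step 2: counting forbidden words.* Fix $K$ incongruent elements $i\in I$. For each of them, and each exit $d$ of $p_m$ with $ud\in\mathcal S$, Lemma 3.1(b) gives a forbidden word
$$e\,u_{[i,m)}\,d,$$
where $e$ ends in a symbol other than $u_{i-1}$. In this word, mark the position of $u_{L+\ell}$ in the aperiodic case, and the position of $u_i$ in the periodic case. Suppose that two pairs $(i,d)$ give the same forbidden word, with marks less than $\ell$ apart.

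In the aperiodic case, both marks start an occurrence of $u_{[L+\ell,N)}$, so they coincide by regularity. Reading leftwards from the mark, the first disagreement with $u$ determines $i$.

In the periodic case, each mark starts a stretch of period $\pi\le\ell$ and length more than $2\ell$ whose periodicity does not extend to the left. If the marks differed, the earlier stretch would extend the later one. So they coincide. The next $\pi$ symbols determine $i$ modulo $\pi$, and hence determine $i$.

In both cases $d$ is then determined as well. Each forbidden word therefore arises from at most $\lceil n/\ell\rceil\le4900$ pairs $(i,d)$. $\blacksquare$

## IV. The Case of an Irreducible CMR Presentation

The following bound on $\mu_{\mathcal F}$ needs no irreducibility. That assumption serves only to turn it into a bound on the Shannon cover.

**Theorem 4.1.** *Every non-redundant set $\mathcal F$ of $k$ words, the longest of length $n$, satisfies*
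$$\mu_{\mathcal F}\ge10^{-7}\,n/k^{1/4}.$$

We will use a version of Mader's argument for finding highly connected subgraphs [9].

**Lemma 4.2.** *Let $\alpha\ge1$ be an integer. A simple graph with $v\ge1$ vertices and at least $2\alpha v$ edges has a non-empty subgraph in which every degree exceeds $2\alpha$, and in which every partition of the vertices into two parts of size at least $\alpha$ is crossed by more than $\alpha^2$ edges.*

*Proof:* Consider the vertex sets $U$ with $|U|\ge\alpha$ that span more than $2\alpha|U|-\alpha^2$ edges. The whole vertex set is one of them. Take a minimal such $U$. Since $\alpha$ vertices span fewer than $\alpha^2$ edges, $|U|>\alpha$. By minimality, deleting a vertex leaves at most $2\alpha(|U|-1)-\alpha^2$ edges. Likewise, the two parts of a partition as in the statement together span at most $2\alpha|U|-2\alpha^2$ edges. Both claims follow. $\blacksquare$

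Suppose, until the end of its proof, that Theorem 4.1 fails for $\mathcal F$. Then $n>10^7$, so Section III applies. Put
$$\rho=\lfloor k^{1/4}\rfloor+1,\qquad K=70\rho^2,\qquad\alpha=26\rho.$$
Since $\rho\le2k^{1/4}$ and $\ell\ge n/4900$, we have
$$\rho^4>k,\qquad\alpha^2\ge9K+2,\qquad\ell\ge8\alpha\mu_{\mathcal F}. \tag{4}$$

For a forward walk $(x,u)$ of length $m\ge N$, let $q_t=F(x'u_{[0,t)})$. By Lemma 3.1(a), $q_t\ne p_t$. Form a bipartite graph on two copies of the family of non-empty follower sets, in which each $t\in\Omega$ is an edge joining $p_t$ on the left to $q_t$ on the right. This graph is simple: if $(p_s,q_s)=(p_t,q_t)$ with $s<t$, Lemma 3.1(a) would make $xu_{[0,s)}(u_{[s,t)})^j$ a state for every $j$. By (4), every set of at least $\ell/2$ edges contains the edge set of a subgraph as in Lemma 4.2. We call such an edge set a *core*.

If the walk is also regular, call $(t,s)\in\Omega^2$ a *jump* when $p_t\in B_s$ and $q_t\notin B_s$. A regular forward walk of length at least $N$ is *rigid* if, for each $t$, there are fewer than $\rho$ jumps $(t,s)$. Let $W(x)$ be the number of forbidden words with prefix $x$.

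**Lemma 4.3.** *Let $M\ge0$, and let $(x,u)$ be a regular forward walk of length at least $4(N+M)$. Then there is a regular forward walk $(\hat x,\hat uv)$ such that $x$ is a prefix of $\hat x$, $|v|=M$, and $(\hat x,\hat u)$ is rigid.*

*Proof:* We show by induction on $j\ge1$ that, if the conclusion fails for a regular forward walk $(x,u)$ of length at least $j(N+M)$, then $W(x)\ge\rho^j$. For $j=4$ this is impossible by (4).

Let $m=|u|-M$. The walk $(x,u_{[0,m)})$ is not rigid, so it has $\rho$ jumps $(t,s)$ with a common $t$. These $s$ are pairwise incongruent by Lemma 3.4(b). By Lemma 3.4(a), the words
$$x_s=x\,u_{[0,t)}\,u_{[s,s+L)}$$
are distinct. They have equal length, so $W(x)\ge\sum_sW(x_s)$.

By the definition of a jump, the word $w=x_su_{[s+L,m)}$ satisfies $F(w)=p_m\ne F(w')$. Hence $(x_s,u_{[s+L,m)})$ is a forward walk. In particular $W(x_s)\ge1$, which settles $j=1$.

For $j>1$, this walk has length at least $m-N\ge(j-1)(N+M)$. It is regular, because it has the same label and final follower set as a subwalk of $(x,u)$. The conclusion fails for it too, since $x$ is a prefix of $x_s$. So $W(x_s)\ge\rho^{j-1}$, and the induction is complete. $\blacksquare$

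The next lemma counts endings.

**Lemma 4.4.** *If $(x,u)$ is rigid, then $W(x)>K$.*

*Proof:* Let $J$ be the set of $j$, $0\le j<m$, such that $xu_{[0,j)}c$ is a prefix of a forbidden word for some symbol $c\ne u_j$. Then $W(x)\ge|J|$. Suppose that $|J|\le K$, and put $\Lambda=\lfloor\ell/(4K)\rfloor$.

Delete from $\Omega$ every $t$ for which $J$ meets $[t,t+\Lambda)$. Also delete every $s$ for which there are at least $4\rho$ jumps $(t,s)$. Each rule deletes at most $\ell/4$ elements, the second because there are fewer than $\rho\ell$ jumps in all. Take a core $C$ among the remaining elements. Choose $s\in C$ and $h$ by Lemma 3.2, with $T=\ell$.

Partition the vertices of the core according to membership in $B_s$. We have $p_s\in B_s$ and $q_s\notin B_s$. More than $2\alpha$ edges $t\in C$ meet the left vertex $p_s$, and each has $q_t\in B_s$ unless $(t,s)$ is a jump. More than $2\alpha$ edges $t\in C$ meet the right vertex $q_s$, and each has $p_t\notin B_s$ unless $(t,s)$ is a jump. There are fewer than $4\rho\le\alpha$ jumps $(t,s)$, so both parts have at least $\alpha$ vertices. Hence more than $\alpha^2$ edges cross the partition.

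By Lemma 3.4(c), at most one $t\equiv s$ has $p_t\in B_s$, and at most one has $q_t\in B_s$. So at most two crossing edges are congruent to $s$.

Let $t$ be any other crossing edge, and let $\lambda=\lambda(s,t)$ be as in Lemma 3.2. By Lemma 3.4(a), $\lambda<L$, and $u_{[s,m)}$ begins with $u_{[t,t+\lambda)}c$ for a symbol $c\ne u_{t+\lambda}$. Since $t$ crosses, $p_t\cdot u_{[s,m)}\ne q_t\cdot u_{[s,m)}$, and therefore $p_{t+\lambda}\cdot c\ne q_{t+\lambda}\cdot c$. Lemma 3.1(a) gives $t+\lambda\in J$. Since $t$ was not deleted, $\lambda\ge\Lambda$.

At most $|J|\le K$ of these edges have $\lambda=h$, and fewer than $8K$ have $\lambda\ne h$. Thus $\alpha^2<9K+2$, contrary to (4). $\blacksquare$

*Proof of Theorem 4.1:* Lemma 3.3, and Lemma 4.3 with $M=4N$, give a regular forward walk $(x,uv)$ with $(x,u)$ rigid and $|v|=4N$. Apply Lemma 4.3 with $M=0$ to $(xu,v)$, and then Lemma 4.4. This gives $W(xu)>K$. Each forbidden word $xud$ yields an exit $d$ of $F(xu)$ with $ud\in\mathcal S$, so there are more than $K$ such exits.

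We check the hypothesis of Proposition 3.5 for $(x,u)$, taking $C$ to be a core and $\xi=x'$. Let $\theta\in C$. More than $2\alpha$ edges $t\in C$ meet the right vertex $q_\theta$, and their left ends $p_t$ are distinct. Each such $p_t$ meets more than $2\alpha$ edges $s\in C$. For these, $p_t=p_s\in B_s$, so $q_\theta=q_t\in B_s$ unless $(t,s)$ is a jump. By rigidity, $q_\theta\in B_s$ for more than $2\alpha(2\alpha-\rho)>9K$ elements $s\in C$.

Proposition 3.5 now gives $K^2<4900k$. But $K^2=4900\rho^4>4900k$, a contradiction. $\blacksquare$

Together with Theorem 2.1, this gives the following.

**Corollary 4.5.** *Let $|\Sigma|\ge2$ and $1\le k\le n$. Consider the non-redundant sets $\mathcal F$ of at most $k$ words, the longest of length $n$, for which $\mathcal G_{\mathcal F}$ is irreducible. Then*
$$10^{-7}\,\frac n{k^{1/4}}\ \le\ \min_{\mathcal F}\nu_{\mathcal F}\ \le\ 4\,\frac n{k^{1/4}}.$$
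*If $|\Sigma|>2k$, the irreducibility condition holds automatically.*

## V. The Case of an Arbitrary Irreducible System

When $\mathcal S$ is irreducible but $\mathcal G_{\mathcal F}$ is not, the Shannon cover may omit the sets $q_t$. Proposition 3.5 still yields a weaker bound.

**Theorem 5.1.** *If $\mathcal S_{\mathcal F}$ is irreducible, then $\nu_{\mathcal F}\ge10^{-6}\,n/\sqrt k$.*

*Proof:* Write $\nu=\nu_{\mathcal F}$. We may assume $n\ge10^6\nu$. The sets $F(x)$ with $x\in\mathcal S$ and $|x|\ge n$, joined by the edges $P\to P\cdot c$, form an irreducible deterministic presentation of $\mathcal S$ with distinct follower sets. So there are exactly $\nu$ of them. By Moore's bound [12], any two of them differ in a word of length at most $\nu$.

We first find two regular walks through these sets that share a label of length $20N$ and are at different sets at every time. Take a forward walk $(x,u)$, of length $20N$ in the aperiodic case, and with $u=y^h$ and $h\pi>101\ell$ in the periodic case. Let $xud\in\mathcal F$. By irreducibility there are words $x_1,x_2$ of length at least $n$ such that $x_1$ ends in $x$, $x_1u\in\mathcal S$ and $x_2ud\in\mathcal S$. Then $F(x_1u)\ne F(x_2u)$.

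In the aperiodic case, the walks $(x_1,u)$ and $(x_2,u)$ will do. In the periodic case, $F(x_iy^h)\ne Y$ for some $i$, so $(x_i,y^h)$ is regular by (3). Its subwalks $(x_i,y^{h-1})$ and $(x_iy,y^{h-1})$ are regular and end at different sets. We truncate them to length $20N$.

Call the common label $u$. For each $t=N,N+\nu,N+2\nu,\ldots$ not exceeding $20N$, let $e_t$ be a shortest word lying in exactly one of the two sets at time $t$. Since $1\le|e_t|\le\nu$, the words $d_t=u_{[N,t)}e_t$ have distinct lengths. Each is an exit of one of the two sets at time $N$ and belongs to the other, so $u_{[0,N)}d_t\in\mathcal S$. Hence one of the walks, truncated to length $N$, ends at a set with at least $19N/(2\nu)\ge47\ell/\nu$ such exits.

Apply Proposition 3.5 to this walk with $K=\lfloor\ell/(20\nu)\rfloor$. Since $\ell>200\nu$, we have $K\ge\ell/(22\nu)$. Any set of at least $\ell/2$ times contains at least $10K$ times with the same $p_t$. Taking these as $C$, and the initial word of the walk as $\xi$, verifies the hypothesis. Thus $47\ell/\nu\le4900k\cdot22\nu/\ell$. It follows that $\ell\le48\nu\sqrt k$, and so $n\le4900\ell<10^6\nu\sqrt k$. $\blacksquare$

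Our last result shows that Corollary 4.5 becomes false if only the system is required to be irreducible.

**Theorem 5.2.** *Over an alphabet of five symbols, there are irreducible systems $\mathcal S_{\mathcal F}$ with $k$ arbitrarily large, $k\le n$, and $\nu_{\mathcal F}=O\big(n\,((\log k)/k)^{1/3}\big)$.*

*Proof:* Let $\Sigma=\{a,0,1,\sigma,\tau\}$, $r=2^g$ with $g\ge2$, and $M=r^3$. Let $c_1,\ldots,c_r$ be the words of length $g$ over $\{0,1\}$. We build a labeled graph in two parts.

- Part I is a cycle starting at a state $o$. It has $M$ edges labeled $a$, followed by $g$ steps each carrying both labels $0$ and $1$.
- Part II has states $0,\ldots,M+r$ and edges $j\to j+1$ labeled $a$. For each $i$, a path labeled $c_i$ leads through new states from $M+i-1$ to $i$.

Add an edge $o\to0$ labeled $\sigma$ and an edge $M+r\to o$ labeled $\tau$. The graph is deterministic and irreducible, and has $O(r^3)$ states. Let $\mathcal S$ be the system it presents. Let $\mathcal F$ be the set of words outside $\mathcal S$ whose proper subwords all lie in $\mathcal S$, so that $\mathcal S=\mathcal S_{\mathcal F}$.

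The word $u=a^Mc_1a^Mc_2\cdots a^Mc_ra^M$ can be read from $o$ in Part I, and from $0$ to $M+r$ in Part II. Hence $\tau u\tau\in\mathcal F$, and this word is longer than $r^4$.

We claim that $|\mathcal F|=O(r^3\log r)$. Write a forbidden word as $evf$, with $e,f\in\Sigma$. It suffices to count the words $v$. Such a word labels two paths, of which the first can be preceded by $e$ and the second followed by $f$. These paths are never at the same state at the same time, since $evf\notin\mathcal S$. In particular, $v$ contains neither $\sigma$ nor $\tau$.

*Case (a): $v$ contains no $c_i$.* Then $v=v_1a^tv_2$, where $v_1,v_2$ are words over $\{0,1\}$ shorter than $g$, and $t\le M+r$. Suppose that $0<t<M-r$. If $v_1\ne\epsilon$, every path labeled $v_1a^t$ ends at a state whose only outgoing label is $a$. Then $v_2=\epsilon$ and $f=a$, so $evf\in\mathcal S$, which is false. The same argument with incoming labels excludes $v_2\ne\epsilon$. Therefore $t=0$, or $v=a^t$, or $|t-M|\le r$. This leaves $O(r^3)$ words.

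*Case (b): $v$ contains some $c_i$.* This word labels exactly one path in each part, so the two paths for $v$ lie in different parts. On either side of $c_i$, Part I forces complete $a$-runs to have length $M$, and Part II then forces the neighboring words $c_{i\pm1}$, and so on. Hence $v$ is a subword of $u$, and its two paths are portions of the two paths for $u$.

The symbol $e$ extends only the first path, and $f$ only the second. So at one end of $v$, some symbol extends the path in Part I but not the path in Part II. This end lies in or next to some $c_j$, or is an end of $u$, which allows $O(rg)$ positions. At the other end, the roles of the parts are reversed. That end lies within distance $r$ of some $c_j$ or of an end of $u$, which allows $O(r^2)$ positions. This proves the claim.

Thus $n>r^4$, $k=O(r^3\log r)$ and $\nu_{\mathcal F}=O(n/r)$. For large $r$ we have $k\le n$, and Theorem 5.1 shows that $k\to\infty$ with $r$. The stated bound follows. $\blacksquare$

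The best exponent of $k$ is therefore exactly $1/4$ when the CMR presentation is irreducible. For arbitrary irreducible systems it lies between $1/3$ and $1/2$, and we have not determined its value.
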